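# Sup-Norm Inference for Mean Images with Unknown Triangulations and Creases

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence corridors for the mean of longitudinal imaging data usually assume a smooth mean and a triangulation fixed in advance. We study estimation in the supremum norm when the triangulation, or the curves across which the mean loses smoothness, are unknown. There are $n$ images on a polygonal domain, observed on a square grid of $N$ pixels with sub-Gaussian errors. Consider $C^r$ splines of degree $d$ on all triangulations that have a prescribed small minimum angle and triangles above the pixel scale. A data-driven choice can match the bias-plus-noise bound of the best triangulation, up to a constant, if and only if $d\le 2r+1$. Next, let the mean be $C^r$ and piecewise $C^s$ across unknown curves, with separated junctions and angles bounded below, and let the images obey a functional central limit theorem. For $r+1<s\le 2r+2$, uniform oracle efficiency is attainable if and only if $N\gg n^{1/s}\log n$, as if there were no creases. For $s>2r+2$ and straight creases, the threshold is $N\gg n^{1/(2r+2)}$. Every linear smoother needs $N\gg n^{1/(r+1)}$. All lower bounds are for Gaussian errors. The upper bounds rest on a rigidity property of piecewise polynomials on two unrelated partitions.

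*Key words and phrases:* Bivariate splines, imaging data, oracle efficiency, phase transition, simultaneous confidence corridor, triangulation selection.

## 1. Introduction

Images of a physical field are seldom smooth everywhere. A temperature field, for instance, may be continuous across a front while its gradient changes abruptly there. We call such a curve a crease. Creases bend, meet one another and run into the boundary of the domain, and their positions are rarely known. They are especially troublesome for a simultaneous confidence corridor (SCC), which must be correct at every point.

We work with the model of Hu and Li (2024), in which temporally dependent images are observed at the pixels $z$ of a complicated domain:

$$Y_t(z)=m(z)+\xi_t(z)+\varepsilon_t(z),\qquad t=1,\dots,n. \tag{1.1}$$

Here $m$ is the mean image, the $\xi_t$ are centered random fields, and the $\varepsilon_t(z)$ are measurement errors. Extending Wang et al. (2020), they show that a bivariate spline estimator is oracle efficient. This means that it is uniformly within $o_p(n^{-1/2})$ of the average of the fully observed, error-free images. Their theory takes the triangulation as given and the mean as smooth. They note that no optimal way of choosing a triangulation is known, and they mention sharp edges as a reason to weaken the smoothness assumption. Both remarks raise the same question: what does an unknown partition cost in the supremum norm?

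Under mean-square loss, unknown partitions are well studied. See Korostelev and Tsybakov (1993) and Donoho (1999) for edges, and Hansen et al. (1998) and Demaret et al. (2013) for adaptive triangulations. Pyeon et al. (2026) obtain near-oracle rates over shape-regular triangulations of irregular domains. Shen et al. (2022) find a phase transition for univariate free-knot splines. A mean-square bound, however, says little about the narrow region between a true crease and an estimated one. In the supremum norm, Berger et al. (2023) determine the optimal rates for globally smooth means on a cube, following the $L^2$ theory of Cai and Yuan (2011).

The closest results for the supremum norm with creases concern noise-free data. Building on Harten (1989), Aràndiga et al. (2005) show that a continuous univariate function with isolated kinks can be recovered to second order in the grid spacing, and not uniformly to higher order. Lipman and Levin (2010) develop related approximation methods. Lind and Petrushev (2015) prove Bernstein inequalities for bivariate splines of maximal smoothness on non-nested partitions.

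This paper treats noisy images, any order of smoothness across the creases, and junctions of creases. Its contributions are as follows.

1. A shape-regular triangulation for $C^r$ splines of degree $d$ can be selected at constant cost in the supremum norm exactly when $d\le 2r+1$. For larger degrees we identify two additional error terms and show that both are needed (Theorem 2).
2. A $C^r$ mean with creases has global smoothness only $r+1$. If its junctions are separated and its angles are bounded below, it can nevertheless be estimated as though it had no creases, up to piecewise smoothness $2r+2$. For straight creases we find the exact number of pixels needed for oracle efficiency at every piecewise smoothness $s>r+1$ (Theorem 3).

For example, continuous piecewise $C^2$ means require $N\gg n^{1/2}\log n$ pixels, whereas every linear smoother requires $N\gg n$.

Our estimator tests residuals at many scales and keeps the accepted fit with the smallest error bound. This principle is due to Nemirovski (1985), Lepski (1990) and Goldenshluger and Nemirovski (1997). The new ingredient is a proof that two accepted fits agree at every point, even where their partitions overlap in a region containing no pixel.

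Section 2 defines the estimator and Section 3 states the results. Sections 4 and 5 discuss implementation and open questions. All proofs are in the Appendix.

## 2. Model and Estimation Method

### 2.1 Data and notation

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set whose boundary is a finite disjoint union of simple closed polygons. Holes are allowed. The pixels are the $N\ge2$ points of $\delta\mathbb Z^2\cap\Omega$, so $N\asymp\delta^{-2}$ as $\delta\to0$. The fields $\xi_t$ are continuous on $\overline\Omega$, and the joint law of the fields and errors does not depend on $m$. Put

$$\bar\xi=n^{-1}\sum_{t=1}^n\xi_t,\qquad \overline m=m+\bar\xi .$$

Let $\overline Y(z)$ be $n^{-1}\sum_tY_t(z)$, rounded to the nearest multiple of $\sigma(nN)^{-1/2}$, where $\sigma$ is the noise bound in (A1) below. Rounding serves only to make every choice based on $\overline Y$ measurable.

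We write $\|\cdot\|$ for the supremum norm on $\Omega$, and $|D^jf|$ for the largest absolute partial derivative of order $j$. The open disc with center $x$ and radius $h$ is $B(x,h)$. The connected component of $\Omega\cap B(x,h)$ containing $x$ is $\Omega(x,h)$. Using components prevents leakage across gaps in the domain.

Rectangles are closed and may have any orientation. For a rectangle $R$, let $|R|$ be its area, $N_R$ its number of pixels, and $\operatorname{av}_R$ the average over these pixels.

Fix integers $r\ge0$ and $d\ge1$ and an angle $\alpha\in(0,\pi/3]$. Set

$$\lambda=6\sigma\Big(\frac{\log N}{n}\Big)^{1/2},\qquad \gamma=\frac{4r+4}{4r+5}.$$

### 2.2 Fans and local models

Let $e(\theta)=(\cos\theta,\sin\theta)$. An *arc* with apex $a$ and direction $\theta$ is a $C^1$ map $\Gamma:[0,\infty)\to\mathbb R^2$ with

$$\Gamma(0)=a,\qquad |\dot\Gamma(t)-e(\theta)|\le\alpha/100\quad\text{for all }t.$$

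It is *straight* if $\dot\Gamma\equiv e(\theta)$. An arc meets each circle centered at $a$ exactly once, at a polar angle within $\alpha/50$ of $\theta$.

A *fan* consists of arcs $\Gamma_0,\dots,\Gamma_k$, $k\geq1$, with a common apex and directions satisfying $\theta_i-\theta_{i-1}\ge\alpha$. It is of one of two types.

- In a *complete fan*, $\theta_k=\theta_0+2\pi$ and $\Gamma_k=\Gamma_0$.
- In a *boundary fan*, $\theta_k<\theta_0+2\pi$ and both $\Gamma_0$ and $\Gamma_k$ are straight.

A fan is straight if all its arcs are straight. Let $S_i$ be the closed sector between $\Gamma_{i-1}$ and $\Gamma_i$. The union $W$ of the sectors is the plane or a wedge. The *interior arcs* are $\Gamma_1,\dots,\Gamma_{k-1}$ and, in a complete fan, also $\Gamma_k$, with indices read cyclically.

The fan *fits* $\Omega(x,h)$ if $\Omega(x,h)$ is the component of $\operatorname{int}W\cap B(x,h)$ containing $x$. Its apex may lie anywhere.

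A *local model* $\mathsf M$ at $x\in\Omega$ consists of a radius $h>0$, a tolerance $b\ge0$, a fan that fits $\Omega(x,h)$, and polynomials $p_1,\dots,p_k$ of degree at most $d$. On each interior arc we require

$$h^j|D^j(p_{i+1}-p_i)|\le b\quad\text{on }\Gamma_i\cap\Omega(x,h),\qquad 0\le j\le r. \tag{2.1}$$

Put $M=\max_i\sup_{B(x,h)}|D^{2r+2}p_i|$. We also require the fan to be straight unless $M=0$. Note that $M=0$ automatically when $d\le2r+1$.

The *value* $\operatorname{val}(\mathsf M)$ is $p_i(x)$ for a specified sector $S_i$ containing $x$. The *cost* is

$$\operatorname{cost}(\mathsf M)=b+\frac{\lambda\delta}{h}+M\delta^{2r+2}+M^{1-\gamma}\Big(\frac{\lambda\delta}{\sqrt h}\Big)^{\gamma}. \tag{2.2}$$

The model *describes* a function $f$ if $|f-p_i|\le b$ on $S_i\cap\Omega(x,h)$ for all $i$.

### 2.3 The estimator

A local model is *accepted* if, for every $i$ and every rectangle $R\subset S_i\cap\Omega(x,h)$ with $N_R\ge1$,

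$$|\operatorname{av}_R(\overline Y-p_i)|\le b+\lambda N_R^{-1/2}. \tag{2.3}$$

Let $C_0$ be the constant in Proposition 1 below. Among the accepted models at $x$ with $h\ge C_0\delta$, choose one whose cost is at most twice the infimum. The infimum is positive, because a fan can fit $\Omega(x,h)$ only if $h\le\operatorname{diam}\Omega$. Define $\widehat m(x)$ as the value of the chosen model, or as zero if there is none.

## 3. Main Results

### 3.1 Technical assumptions

**(A1)** The errors are independent, and $\mathbb E\exp\{u\varepsilon_t(z)\}\le\exp(u^2\sigma^2/2)$ for all real $u$, with $\sigma>0$ known.

**(A2)** As $n\to\infty$, $n^{1/2}\bar\xi$ converges weakly in $C(\overline\Omega)$ to a centered Gaussian field $\mathcal G$ whose covariance satisfies $G(x,x)>0$ on $\overline\Omega$.

**(A3)** The errors are iid $N(0,\sigma^2)$ and independent of the fields. Moreover $\alpha\le\alpha_0$ and, where the radius $\ell$ of Section 3.3 appears, $\ell\le\ell_0$. The positive constants $\alpha_0,\ell_0$ depend only on $\Omega$ and are defined in Section A.4.

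Assumption (A2) is the only condition on temporal dependence. It is the limit theorem underlying the infeasible corridor, which Hu and Li (2024) study for functional moving averages. Assumption (A3) is used only for lower bounds.

### 3.2 Rigidity and triangulation selection

The first result is deterministic and holds for any data.

**Proposition 1.** *There are constants $C_0$ and $C$, depending only on $(\alpha,d,r)$, such that any two accepted local models at the same point, with radii at least $C_0\delta$, satisfy*

$$|\operatorname{val}(\mathsf M)-\operatorname{val}(\mathsf M')|\le C\{\operatorname{cost}(\mathsf M)+\operatorname{cost}(\mathsf M')\}.$$

It yields a finite-sample oracle inequality at all points simultaneously.

**Theorem 1.** *Under (A1), there is an event $E$ of probability at least $1-2N^{-4}$ on which, for every $x\in\Omega$,*

$$|\widehat m(x)-\overline m(x)|\le C\inf\{\operatorname{cost}(\mathsf M):\ \mathsf M\text{ is a local model at }x\text{ describing }\overline m,\ h\ge C_0\delta\}.$$

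*The constant depends only on $(\alpha,d,r)$, and not on $\Omega$.*

Let $S_d^r(\triangle)$ be the space of $C^r$ splines of degree $d$ on a triangulation $\triangle$ of $\overline\Omega$. Let $h(\triangle)$ be the smallest diameter of a triangle of $\triangle$. For a spline $g$, let $M(g)$ be the supremum of $|D^{2r+2}g|$ over the interiors of the triangles.

Let $\mathcal T$ be the set of all triangulations with angles at least $\alpha$ and $h(\triangle)\ge C_1\delta$, where $C_1=C_1(\alpha,d,r)$ is defined in Section A.4. Their vertices are arbitrary, and they need not be quasi-uniform. Assuming $\mathcal T$ is nonempty, choose $\widehat\triangle\in\mathcal T$ and $\widehat g\in S_d^r(\widehat\triangle)$ to minimize

$$\|\widehat m-g\|+\lambda\delta/h(\triangle)$$

within a factor of two.

**Theorem 2.**

*(i) Assume (A1) and $d\le2r+1$. On $E$, with $C=C(\alpha,d,r)$,*

$$\|\widehat g-\overline m\|\le C\inf_{\triangle\in\mathcal T}\ \inf_{g\in S_d^r(\triangle)}\Big\{\|\overline m-g\|+\frac{\lambda\delta}{h(\triangle)}\Big\}. \tag{3.1}$$

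*(ii) Assume (A1), and let $d$ be arbitrary. On $E$, for all $\triangle\in\mathcal T$ and $g\in S_d^r(\triangle)$,*

$$\|\widehat m-\overline m\|\le C\Big\{\|\overline m-g\|+\frac{\lambda\delta}{h(\triangle)}+M(g)\delta^{2r+2}+M(g)^{1-\gamma}\Big(\frac{\lambda\delta}{\sqrt{h(\triangle)}}\Big)^\gamma\Big\}. \tag{3.2}$$

*(iii) Assume (A3) and $d\ge2r+2$. There is $c=c(\Omega,r)>0$ with the following property for all sufficiently small $\delta$. For every $M>0$ there are splines $g_0,g_1$ on triangulations in $\mathcal T$ with $h(\triangle)\ge c$ and $M(g_0)=M(g_1)=M$, such that every estimator $\widetilde m$ satisfies*

$$\max_{m\in\{g_0,g_1\}}\mathbb P\Big[\|\widetilde m-\overline m\|\ge cM\delta^{2r+2}+c\min\Big\{M,\ M^{1-\gamma}\Big(\frac{\sigma\delta}{\sqrt n}\Big)^\gamma\Big\}\Big]\ge\frac14 .$$

*In particular, when $\xi_t\equiv0$, no estimator satisfies (3.1) for all $m$ with probability above $3/4$, even if $C$ may depend on $n$ and $N$.*

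**Remark 1.** A triangle of diameter $h$ contains about $(h/\delta)^2$ pixels. Thus $\lambda\delta/h$ is the usual stochastic term for a known triangulation, namely a standard error times $(\log N)^{1/2}$. Part (iii) shows that the last two terms of (3.2) are sharp, up to a logarithm, for triangles of fixed size. With $M$ and $\sigma$ fixed, not knowing the triangulation then costs a factor at least of order $(nN)^{1/(8r+10)}(\log N)^{-1/2}$.

**Remark 2.** The range $d\le2r+1$ contains continuous linear splines, $C^1$ quadratic Powell–Sabin splines and $C^1$ cubic Clough–Tocher splines; see Lai and Schumaker (2007). The condition $d\ge3r+2$ of Hu and Li (2024) always lies outside this range. This does not mean that splines of higher degree estimate badly. It means that the bound available with their best triangulation cannot be attained from the data.

### 3.3 Oracle efficiency with unknown creases

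Fix $s>r+1$, $L>0$ and $\ell\in(0,1]$. The $C^s$ norm below is the usual Hölder norm. For integer $s$, it bounds the Lipschitz constants of the derivatives of order $s-1$.

Let $\mathcal M$ consist of the functions $m\in C^r(\Omega)$ with the following property. For each $x\in\Omega$, there are a fan fitting $\Omega(x,\ell)$ and functions $f_i$ such that

$$\|f_i\|_{C^s(B(x,\ell))}\le L,\qquad m=f_i\ \text{ on }S_i\cap\Omega(x,\ell).$$

Let $\mathcal M_0\subset\mathcal M$ be the subclass for which the fans can be taken straight. Any finite network of $C^1$ curves that meet each other and $\partial\Omega$ at nonzero angles is allowed in $\mathcal M$, once $\alpha$ and $\ell$ are small enough.

An estimator $\widetilde m$ is *oracle efficient over a class* if, for every $\epsilon>0$,

$$\sup_m\mathbb P\big(n^{1/2}\|\widetilde m-\overline m\|>\epsilon\big)\to0,$$

where the supremum runs over the class. We write $u_n\gg v_n$ for $u_n/v_n\to\infty$. In the rest of this section, $\widehat m$ is computed with $d=2r+2$. It does not use $s$, $L$ or $\ell$.

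**Theorem 3.** *Let $n\to\infty$ and $\delta\to0$. Assume (A1) and (A2) for the sufficiency statements, and (A3) for the necessity statements.*

*(i) Let $r+1<s\le2r+2$. An oracle efficient estimator over $\mathcal M$, or over $\mathcal M_0$, exists if and only if*

$$N\gg n^{1/s}\log n .$$

*(ii) Let $s>2r+2$. An oracle efficient estimator over $\mathcal M_0$ exists if and only if*

$$N\gg n^{1/(2r+2)} .$$

*Over $\mathcal M$, this condition is necessary and $N\gg n^{1/(2r+2)}\log n$ is sufficient.*

*(iii) An estimator that is linear in the data can be oracle efficient over $\mathcal M_0$ only if $N\gg n^{1/(r+1)}$.*

*All sufficiency statements are attained by $\widehat m$.*

Part (iii) covers least squares and quadratically penalized splines of any degree, with any nonrandom triangulation and penalty. The gain in part (i) also appears for a single image.

**Corollary 1.** *Let $n=1$, $\xi_1\equiv0$ and $r+1<s\le2r+2$. Under (A1), uniformly over $\mathcal M$,*

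$$\|\widehat m-m\|=O_p\{(\log N/N)^{s/(2s+2)}\}.$$

*Under (A3) this rate is minimax.*

This is the rate of Stone (1982) for images that are $C^s$ everywhere.

For $\beta\in(0,1)$, let $Q_{1-\beta}$ be the $(1-\beta)$-quantile of $\sup_x|\mathcal G(x)|G(x,x)^{-1/2}$.

**Corollary 2.** *Assume (A1), (A2) and one of the sufficient conditions of Theorem 3. Uniformly over the corresponding class, the corridor*

$$\widehat m(x)\pm n^{-1/2}G(x,x)^{1/2}Q_{1-\beta},\qquad x\in\Omega, \tag{3.3}$$

*covers $m$ on all of $\Omega$, creases included, with probability tending to $1-\beta$.*

**Remark 3.** The separation of junctions built into $\mathcal M$ cannot be dropped. In coordinates $(u,v)$, define a function outside the square $[-t,t]^2$ by

$$\begin{aligned}
t-u&\ \text{ on }\{u\ge t,\ v\ge-t\}, & 0&\ \text{ on }\{u\le t,\ v\ge t\},\\
t-v&\ \text{ on }\{u\le-t,\ v\le t\}, & -u-v&\ \text{ on }\{u\ge-t,\ v\le-t\}.
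\end{aligned}$$

Extend it into the square either by $\min(t-u,t-v)$ or by $\max(0,-u-v)$. Both extensions are continuous and have four linear pieces with angles at least $\pi/4$. Each has two junctions at distance $2\sqrt2\,t$. They differ by $t$ at the center, and for $t=\delta/3$ the square can be placed between pixels. An error of order $\delta$ is then unavoidable, just as for Lipschitz functions.

## 4. Implementation

The estimator requires $r$, $d$, $\alpha$ and an upper bound on the noise level. For a fixed radius and fan, conditions (2.1) and (2.3) are linear inequalities in $b$ and the polynomial coefficients. The search over fans is not convex, and we make no claim of computational efficiency.

The mean cancels from the centered images $Y_t-n^{-1}\sum_{t'}Y_{t'}$, so creases in $m$ play no part in estimating $G$ and $Q_{1-\beta}$. Corollary 2 remains valid when these are replaced by estimators based on the centered images, provided that they are consistent, uniformly in $x$ for $G(x,x)$. The block estimator of Hu and Li (2024, Section 4.2), on a nonrandom triangulation, depends on the data only through the centered images.

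## 5. Concluding Remarks

Both phase transitions have the same source. A nonzero univariate polynomial can vanish to order $r+1$ at two distinct points only if its degree is at least $2r+2$. Below that degree, smoothness across a crease forces two fits that agree on both sides to agree in between. Proposition 1 shows that this remains true in the plane, in the presence of noise, curvature, separated junctions and domain boundaries.

Several questions remain open. For curved creases with $s>2r+2$, Theorem 3 leaves a logarithmic gap. We have not determined the single-image rate for $s>2r+2$. A fast algorithm and an extension to three-dimensional images would also be valuable.

## Appendix: Proofs

In the proofs of Proposition 1, Theorem 1 and Theorem 2(i)–(ii), constants depend only on $(\alpha,d,r)$. Set $\eta=\alpha/1000$ and $\Lambda=8/(\alpha\eta)$.

### A.1 Preliminaries

We use two standard facts.

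**(F1)** The supremum of a polynomial of degree $d$ over a bounded dilate of a rectangle or triangle is at most a constant times its supremum over that set. This follows from affine invariance and equivalence of norms. For a square of fixed size, derivatives are bounded in the same way.

**(F2)** Suppose $|y-y'|\le2$ and $|D^jJ|\le\epsilon$ at both $y$ and $y'$ for $0\le j\le r$. Two-point Hermite interpolation of $u\mapsto J(y+u(y'-y))$ on $[0,1]$ gives

$$\sup_{[y,y']}|J|\le C\epsilon+C|y-y'|^{2r+2}\sup_{[y,y']}|D^{2r+2}J| .$$

Primes on the components of a model will refer to $\mathsf M'$.

**Lemma A.1.** *Let $\mathsf M$ and $\mathsf M'$ be accepted models at $x$. If a rectangle $R\subset S_i\cap S'_j\cap\Omega(x,h\wedge h')$ has sides at least $32d^2\delta$, then*

$$\sup_R|p_i-p'_j|\le C\big(b+b'+\lambda\delta|R|^{-1/2}\big).$$

*Proof.* Put $q=p_i-p_j'$ and $K=8d^2$. Divide $R$ into $K\times K$ congruent cells. By Markov's inequality for polynomials, the oscillation of $q$ on a cell is at most $\frac12\sup_R|q|$.

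Each cell $P$ has sides at least $4\delta$. The lattice squares centered at its pixels cover the rectangle obtained by moving each side of $P$ inward by $\delta/\sqrt2$. Hence $N_P\ge|P|/(4\delta^2)$. Applying (2.3) to both models gives

$$\sup_R|q|\le2\max_P|\operatorname{av}_Pq|\le2\big(b+b'+4K\lambda\delta|R|^{-1/2}\big).\qquad\square$$

Given an accepted model at $x$, call a radius $\rho\le h$ *good* if there is an accepted model at $x$ with radius $\rho$ such that:

- its apex is within $\eta\rho$ of $x$;
- it has the same tolerance and value, and its polynomials are among the original ones;
- its fan is straight if the original fan is straight.

**Lemma A.2.** *For any two accepted models at $x$, some $\rho\in[\Lambda^{-4}(h\wedge h'),\,h\wedge h']$ is good for both.*

*Proof.* Consider one model, with apex $a$, and put $A=|x-a|$. Reducing the radius preserves fitting, (2.1) and (2.3). So every $\rho\le h$ with $\rho\ge A/\eta$ is good.

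Now let $\rho\le h\wedge(\alpha A/8)$. On $B(x,\rho)$ there is a continuous polar angle $\theta(\cdot)$ about $a$, with $\theta(x)\in[\theta_0,\theta_k]$ and $|\theta(\cdot)-\theta(x)|\le\alpha/4$. For a complete fan, $\Omega(x,\rho)$ is the whole disc. For a boundary fan, it is the part where $\theta_0<\theta(\cdot)<\theta_k$.

At most one direction lies within $\alpha/3$ of $\theta(x)$, with angles read modulo $2\pi$ for a complete fan. Only the corresponding arc $\Gamma$ can divide or bound $\Omega(x,\rho)$. Let $A_1$ be its distance from $x$, with $A_1=\infty$ if there is no such arc.

If $\rho\le A_1$, the disc lies in one sector. Use a straight complete fan with apex $x$ and $k=1$.

If $\rho\ge A_1/\eta$, take as the new apex a point $\Gamma(t_0)$ nearest to $x$. There are two cases.

- If $\Gamma$ bounds the wedge, then $\Omega(x,\rho)$ is the intersection of the disc with a half-plane and lies in one sector. Use a boundary fan with opening $\pi$ and $k=1$.
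- If $\Gamma$ is interior, extend it by $\Gamma(t)=a+t\dot\Gamma(0)$ for $t<0$. The extension misses the disc. Use the complete fan formed by the two arcs $t\mapsto\Gamma(t_0\pm t)$.

In every case, the part of each new sector in $\Omega(x,\rho)$ lies in an old sector and inherits its polynomial. Conditions (2.1) and (2.3) are preserved, and the specified sector can be chosen to preserve the value.

The radii that are not good therefore lie in $(\alpha A/8,A/\eta)\cup(A_1,A_1/\eta)$. For two models there are at most four such open intervals, each with endpoint ratio at most $\Lambda$. Each contains at most one of the five radii $\Lambda^{-j}(h\wedge h')$, $0\le j\le4$. $\square$

### A.2 Proof of Proposition 1

If one of $M,M'$ is zero, label the models so that $M=0$. Otherwise both fans are straight, and we label them so that $h\le h'$. Apply Lemma A.2 and replace both models by the resulting models of radius $\rho$.

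Translate and dilate so that $x=0$ and $\rho=1$. This replaces $\delta$ by $\delta/\rho$ and $M$ by $M\rho^{2r+2}$. It leaves (2.2) invariant, since $(2r+2)(1-\gamma)=\gamma/2$. In the new units $\delta\le\Lambda^4/C_0$. We choose $C_0$ so that this implies $32d^2\delta\le\alpha/100$.

Put $\epsilon=b+b'+\lambda\delta$. In view of the labeling, it suffices to prove

$$|\operatorname{val}(\mathsf M)-\operatorname{val}(\mathsf M')|\le C\{\epsilon+M\delta^{2r+2}+M^{1-\gamma}(\lambda\delta)^\gamma\}. \tag{A.1}$$

**Step 1: the two fans cover the same set.** The apexes satisfy $|a|,|a'|\le\eta$. Hence $\operatorname{int}W\cap B(0,1)$ and $\operatorname{int}W'\cap B(0,1)$ are connected, and both equal $\Omega(0,1)$.

A wedge of opening different from $\pi$ has a corner at its apex and nowhere else. So there are three possibilities: both fans are complete; both cover the same wedge and $a=a'$; or both cover the same half-plane. In the last two cases we give the fans the same extreme directions. Every point of $[a,a']$ is then an apex of $W=W'$.

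**Step 2: matching the sectors.** Pair a direction of the first fan with a direction of the second if they differ by at most $\alpha/4$, modulo $2\pi$ for complete fans. Each direction has at most one partner. Insert each unpaired direction into the other fan as a straight arc. This arc splits one sector, and both parts keep its polynomial.

After relabeling, both families have $k\le4\pi/\alpha$ sectors and $|\theta_i-\theta_i'|\le\alpha/4$. Let $I_i$ be the closed interval with endpoints $\theta_i$ and $\theta_i'$. Directions from different pairs differ by more than $\alpha/4$. Consecutive intervals are therefore separated by gaps longer than $\alpha/4$.

Let $\psi_i$ be the midpoint of the gap between $I_{i-1}$ and $I_i$. Seen from either apex, the disc $B(e(\psi_i)/2,\alpha/100)$ has polar angles within $\alpha/20$ of $\psi_i$. It therefore lies in $S_i\cap S_i'\cap\Omega(0,1)$. Apply Lemma A.1 to a square of side $\alpha/100$ in this disc, and then apply (F1). This gives

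$$|D^j(p_i-p_i')|\le C\epsilon\quad\text{on }B(0,1),\qquad j\ge0. \tag{A.2}$$

For an interior arc put $J_i=p_{i+1}-p_i$. By (2.1) for both models and by (A.2),

$$|D^jJ_i|\le C\epsilon\quad\text{on }(\Gamma_i\cup\Gamma_i')\cap B(0,1),\qquad 0\le j\le r. \tag{A.3}$$

The apexes are included by continuity.

**Step 3: moving one fan into the other.** For $\tau\in[0,1]$, let

$$\Gamma_i^\tau(t)=(1-\tau)\Gamma_i(t)+\tau\Gamma_i'(t),\qquad a^\tau=(1-\tau)a+\tau a'.$$

The derivative of $\Gamma_i^\tau$ is within $\alpha/100$ of $(1-\tau)e(\theta_i)+\tau e(\theta_i')$. This vector has length at least $0.99$ and direction in $I_i$. Thus $\Gamma_i^\tau$ meets each circle about $a^\tau$ once, at an angle within $\alpha/50$ of $I_i$. That angle is continuous in $\tau$ and in the radius.

The curves consequently keep their order and divide $W$ into closed sectors $S_i^\tau$. For boundary fans, Step 1 ensures that the set being divided is always $W$. The sets

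$$E_i=\{\tau\in[0,1]:x\in S_i^\tau\}$$

are closed and cover $[0,1]$.

Call an interior index $l$ *crossing* if $x\in\Gamma_l^\tau$ for some $\tau$. Suppose $\tau\in E_i\cap E_j$ with $i\ne j$. Then either $x=a^\tau$, or $x$ lies on an interior arc separating $S_i^\tau$ from $S_j^\tau$. In both cases, $p_i(x)-p_j(x)$ is a sum of at most $k$ terms $\pm J_l(x)$ with $l$ crossing.

The two values are $p_i(x)$ and $p_j'(x)$, for some $i,j$ with $0\in E_i$ and $1\in E_j$. Since $[0,1]$ is connected, $E_i$ and $E_j$ are joined by a chain of at most $k$ of these closed sets in which consecutive sets intersect. Together with (A.2), this gives

$$|\operatorname{val}(\mathsf M)-\operatorname{val}(\mathsf M')|\le C\epsilon+k^2\max_{l\text{ crossing}}|J_l(x)|. \tag{A.4}$$

Fix a crossing index $l$ and write $J=J_l$. Then $x=(1-\tau)y+\tau y'$ with $y=\Gamma_l(t)$ and $y'=\Gamma_l'(t)$ for some $t$. Since $|x-a^\tau|\le\eta$, we have $t\le2\eta$ and $|y|,|y'|\le4\eta$.

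**Step 4: the case $M=0$.** By (A.3) and (F2), $|J(x)|\le C\epsilon$. With (A.4), this proves (A.1).

**Step 5: two straight fans.** Take orthonormal coordinates $(u,v)$ with origin $a$ in which $\Gamma_l=\{(u,0):u\ge0\}$. The line carrying $\Gamma_l'$ is $v=\kappa(u)$, where $\kappa$ is affine, its slope is at most $\tan(\alpha/4)$ in absolute value, and $|\kappa(0)|\le4\eta$. Put

$$w=\max_{|u|\le1}|\kappa(u)|.$$

Since $x\in[y,y']$, the point $x$ lies in the box $[-1,1]\times[-w,w]$. If $w=0$, then $x$ lies on one of the two rays and (A.3) applies. Assume $w>0$.

If $\kappa$ has a zero, one of $[1/4,5/16]$ and $[7/16,1/2]$ is at distance at least $1/16$ from it. Call that interval $I$, taking either one if $\kappa$ is constant. Then $|\kappa|\ge w/33$ on $I$. Orient the second coordinate so that $\kappa>0$ on $I$, and put $R=I\times[0,w/33]$. By (F1),

$$|J(x)|\le C\sup_R|J|. \tag{A.5}$$

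Each point of $R$ lies on a vertical segment in $B(0,1)$, of length at most $w$, joining $\Gamma_l$ to $\Gamma_l'$. By (A.3) and (F2),

$$\sup_R|J|\le C(\epsilon+Mw^{2r+2}). \tag{A.6}$$

If $w/33<32d^2\delta$, this is at most $C(\epsilon+M\delta^{2r+2})$, as required.

Otherwise we use the pixels in $R$. Seen from either apex, these vertical segments have polar angles within $\alpha/50$ of $I_l$, so they meet no other ray. Because $R$ lies between $\Gamma_l$ and $\Gamma_l'$, it is contained in $S_{l+1}\cap S_l'$ or in $S_l\cap S_{l+1}'$, and it lies in $\Omega(0,1)$. Lemma A.1 and (A.2) give

$$\sup_R|J|\le C(\epsilon+\lambda\delta w^{-1/2}). \tag{A.7}$$

Finally,

$$\min\{Mw^{2r+2},\lambda\delta w^{-1/2}\}\le(Mw^{2r+2})^{1-\gamma}(\lambda\delta w^{-1/2})^\gamma=M^{1-\gamma}(\lambda\delta)^\gamma .$$

Combining (A.4)–(A.7) proves (A.1). $\square$

### A.3 Proof of Theorem 1

Half-planes cut out at most $N^2$ subsets of the pixels, so rectangles cut out at most $N^8$. Let $E$ be the event that

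$$\Big|\operatorname{av}_R\Big(n^{-1}\sum_t\varepsilon_t\Big)\Big|\le5\sigma\Big(\frac{\log N}{nN_R}\Big)^{1/2}$$

for every rectangle with $N_R\ge1$. By (A1), $\mathbb P(E^c)\le2N^{8-25/2}\le2N^{-4}$.

After allowing for rounding, $|\operatorname{av}_R(\overline Y-\overline m)|\le\lambda N_R^{-1/2}$ on $E$. Every model $\mathsf M$ that describes $\overline m$ is then accepted, and its value is within $b$ of $\overline m(x)$. If its radius is at least $C_0\delta$, the chosen model costs at most $2\operatorname{cost}(\mathsf M)$. Proposition 1 completes the proof. $\square$

### A.4 Proof of Theorem 2

**Lemma A.3.** *Let $\triangle$ have angles at least $\alpha$, and let $x\in\Omega$ lie in a triangle $T$. There is $c_\alpha>0$ such that, for $h=c_\alpha\operatorname{diam}T$, the edges at some vertex $a$ of $T$ extend to a straight fan fitting $\Omega(x,h)$. Each $S_i\cap\Omega(x,h)$ lies in the corresponding triangle at $a$.*

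*Proof.* Choose $a$ so that its barycentric coordinate at $x$ is at least $1/3$. At most $2\pi/\alpha$ triangles meet at $a$, and consecutive ones share an edge. Their diameters are therefore comparable to $\operatorname{diam}T$.

Let $\phi$ be the function on $W$ that is affine on each sector, vanishes at $a$, and equals one on the edges opposite $a$. Its gradient is bounded by $C/\operatorname{diam}T$, and $\phi(x)\le2/3$.

Let $U$ be the component of $\operatorname{int}W\cap B(x,h)$ containing $x$. Its closure is convex or star-shaped about $a$. Each of its points is therefore joined to $x$ by a path in $W$ of length at most $3h$. For small $c_\alpha$, it follows that $\phi\le5/6$ on $\overline U$.

Thus $S_i\cap U$ lies in the $i$th triangle and $U\subset\Omega$. The boundary points of $U$ inside the disc lie on boundary edges of $\Omega$. Hence $U=\Omega(x,h)$. $\square$

*Parts (i) and (ii).* Set $C_1=C_0/c_\alpha$. Given $g\in S_d^r(\triangle)$, use the fan of Lemma A.3, the polynomial pieces of $g$, and $b=\|\overline m-g\|$. The left side of (2.1) vanishes, the model describes $\overline m$, and $M\le CM(g)$ by (F1). Theorem 1 gives (3.2).

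If $d\le2r+1$, then $M(g)=0$. By the definition of $\widehat g$,

$$\|\widehat g-\overline m\|\le3\|\widehat m-\overline m\|+2\{\|\overline m-g\|+\lambda\delta/h(\triangle)\},$$

and (3.1) follows from (3.2).

*A family of triangulations.* Write $x=(x_1,x_2)$. Choose a line $x_2=t_0$ that meets $\Omega$ and contains no corner. Triangulate the polygons above and below it using only their own vertices. Now slide the points where the line meets $\partial\Omega$ along the boundary to height $t$.

For $t$ in a small interval $I_0$ around $t_0$, this gives a triangulation $\triangle(t)$ in which each triangle lies on one side of $x_2=t$. Its angles are at least some $\alpha_0>0$, and $h(\triangle(t))\ge c>0$. By Lemma A.3, its straight fans fit $\Omega(x,\ell_0)$ for some $\ell_0\in(0,1]$ and all $x$. These are the constants in (A3). For small $\delta$, every $\triangle(t)$ belongs to $\mathcal T$.

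*A reduction used in all lower bounds.* Under (A3), the Kullback–Leibler divergence between the joint laws of $(\xi,Y)$ under means $m$ and $m'$ is

$$\frac{n}{2\sigma^2}\sum_z\{m(z)-m'(z)\}^2. \tag{A.8}$$

Also, $\widetilde m-\bar\xi$ is a function of $(\xi,Y)$ whose distance from $m$ is $\|\widetilde m-\overline m\|$. The usual testing bounds therefore apply with divergence (A.8).

*Part (iii).* We use a higher-order version of the univariate example in Aràndiga et al. (2005). Take $t\in\delta\mathbb Z$ nearest to $t_0$, and let $w>0$ satisfy $t+w\in I_0$. For $j=0,1$, put

$$g_j(x)=\frac{M}{(2r+2)!}(x_2-t)^{r+1}(x_2-t-w)^{r+1}\,\mathbf 1\{x_2>t+jw\}. \tag{A.9}$$

Then $g_j\in S_d^r(\triangle(t+jw))$ and $M(g_j)=M$. Moreover

$$\|g_0-g_1\|=\frac{M(w/2)^{2r+2}}{(2r+2)!}.$$

The two functions differ only on the strip $t<x_2<t+w$. This strip contains no pixel when $w=\delta$, and at most $Cw/\delta^2$ pixels in general. Hence (A.8) is at most $CnM^2w^{4r+5}/(\sigma\delta)^2$. Choose

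$$w=\max\Big[\delta,\ c\min\Big\{1,\Big(\frac{\sigma\delta}{M\sqrt n}\Big)^{2/(4r+5)}\Big\}\Big]$$

with $c$ small. The divergence is then at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. Under one of the two means, the error is at least $\|g_0-g_1\|/2$ with probability at least $1/4$. This is the stated bound.

When $\xi_t\equiv0$, the infimum in (3.1) is at most $\lambda\delta/c$ for both means, whatever the value of $M$. Letting $M\to\infty$ proves the last assertion. $\square$

### A.5 Proofs of Theorem 3 and the corollaries

Constants may now also depend on $\Omega,s,L,\ell$ and $\sigma$. Let $\omega(h)$ be the modulus of continuity of $\bar\xi$. By (A2), $n^{1/2}\omega(h)\to0$ in probability along every sequence $h\to0$.

*Sufficiency for curved creases.* Let $m\in\mathcal M$, $s_*=s\wedge(2r+2)$ and $C_0\delta\le h\le\ell$. At $x$, take the fan from the definition of $\mathcal M$. Let $q_i$ be the Taylor polynomial of $f_i$ at $x$ of degree $\lceil s_*\rceil-1\le2r+1$. Then

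$$h^j|D^j(f_i-q_i)|\le Ch^{s_*}\quad\text{on }B(x,h),\qquad 0\le j\le r.$$

Since $m\in C^r(\Omega)$, the derivatives of $f_i$ and $f_{i+1}$ up to order $r$ agree on $\Gamma_i\cap\Omega(x,h)$. The polynomials $p_i=q_i+\bar\xi(x)$ therefore form a local model describing $\overline m$, with $M=0$ and $b=Ch^{s_*}+\omega(h)$. By Theorem 1, on $E$,

$$\|\widehat m-\overline m\|\le C\{h^{s_*}+\omega(h)+\lambda\delta/h\}, \tag{A.10}$$

uniformly over $\mathcal M$.

If $N\gg n^{1/s_*}\log n$, then $N/\log N\gg n^{1/s_*}$. We can thus choose $h$ with

$$\delta(\log N)^{1/2}\ll h\ll n^{-1/(2s_*)}.$$

All three terms of (A.10) are then $o_p(n^{-1/2})$. This proves sufficiency in (i), and in (ii) over $\mathcal M$.

*Sufficiency for straight creases with $s>2r+2$.* Use Taylor polynomials of degree $2r+2$ and put $s'=s\wedge(2r+3)$. The same construction gives $b=Ch^{s'}+\omega(h)$ and $M\le C$.

Take $h=\delta\log^2N$. Then $h^{s'}=o(\delta^{2r+2})$ and $\lambda\delta/h=o(n^{-1/2})$. Furthermore,

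$$\Big(\frac{\lambda\delta}{\sqrt h}\Big)^\gamma=\Big(\frac{\lambda}{\log N}\Big)^\gamma(\delta^{2r+2})^{1-\gamma}\le\frac{\lambda}{\log N}+\delta^{2r+2}.$$

Theorem 1 gives $\|\widehat m-\overline m\|\le C\delta^{2r+2}+o_p(n^{-1/2})$, uniformly over $\mathcal M_0$. The first term is $o(n^{-1/2})$ when $N\gg n^{1/(2r+2)}$.

*Necessity in (i).* Fix a smooth function $\psi$ supported in the unit disc with $\psi(0)=1$. For small $\varrho$, choose of order $\varrho^{-2}$ disjoint discs $B(z_j,\varrho)\subset\Omega$. For small $c$, zero and the functions

$$c\varrho^s\psi\{(\cdot-z_j)/\varrho\}$$

belong to $\mathcal M_0$. They are separated by at least $c\varrho^s$ in the supremum norm. Their divergences (A.8) from zero are at most $Cc^2n\varrho^{2s}(1+N\varrho^2)$. Suppose that $\varrho\to0$ and

$$n\varrho^{2s}(1+N\varrho^2)=O\{\log(1/\varrho)\}. \tag{A.11}$$

For small $c$, the divergences are then at most $1/16$ of the logarithm of the number of alternatives. By Fano's method (Tsybakov, 2009, Theorem 2.5), every estimator has error at least $c\varrho^s/2$ under one of these means, with probability bounded away from zero.

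If $N=O(n^{1/s}\log n)$ along a subsequence, then $\varrho=n^{-1/(2s)}$ satisfies (A.11) along it. Since $\varrho^s=n^{-1/2}$, oracle efficiency fails.

*Necessity in (ii).* Take (A.9) with $w=\delta$ and $M$ a small constant. Both functions belong to $\mathcal M_0$. They agree at every pixel and differ by $c\delta^{2r+2}$ in the supremum norm. Oracle efficiency therefore forces $n^{1/2}\delta^{2r+2}\to0$.

*Part (iii).* For a linear estimator, write

$$\widetilde m-\overline m=(\mathcal Lm-m)+Z.$$

Here $\mathcal L$ is a nonrandom linear map that depends only on pixel values, and $Z$ does not depend on $m$. Oracle efficiency at $m=0$ gives $\|Z\|=o_p(n^{-1/2})$. Oracle efficiency over $\mathcal M_0$ then gives $\sup_{m\in\mathcal M_0}\|\mathcal Lm-m\|=o(n^{-1/2})$.

With $t$ as in (A.9) and $c$ small, the functions

$$u_j(x)=c\Big(x_2-t-\frac{j\delta}{r+2}\Big)_+^{r+1},\qquad 0\le j\le r+2,$$

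belong to $\mathcal M_0$. Their difference of order $r+2$,

$$u=\sum_{j=0}^{r+2}(-1)^j\binom{r+2}{j}u_j,$$

vanishes outside the strip $t<x_2<t+\delta$. Hence $\mathcal Lu=0$. Evaluating $u$ at height $t+\delta/(r+2)$ gives

$$c\Big(\frac{\delta}{r+2}\Big)^{r+1}\le\|u\|\le2^{r+2}\max_j\|\mathcal Lu_j-u_j\|=o(n^{-1/2}).$$

Therefore $N\gg n^{1/(r+1)}$. $\square$

*Proof of Corollary 1.* Take $h=\varrho=(\log N/N)^{1/(2s+2)}$. The upper bound follows from (A.10) with $\omega\equiv0$. The lower bound follows because (A.11) holds. $\square$

*Proof of Corollary 2.* By Theorem 3, the statistic

$$\sup_xn^{1/2}|\widehat m(x)-m(x)|\,G(x,x)^{-1/2}$$

differs from $\sup_xn^{1/2}|\bar\xi(x)|\,G(x,x)^{-1/2}$ by $o_p(1)$, uniformly in $m$. The law of the latter does not depend on $m$. By (A2), it converges to the law of $\sup_x|\mathcal G(x)|G(x,x)^{-1/2}$.

The supremum of the absolute value of a bounded separable centered Gaussian field with unit variance has a continuous distribution function (Chernozhukov et al., 2014). This proves the claim. Estimators based on the centered images also have laws free of $m$, so Slutsky's lemma gives the version stated in Section 4. $\square$
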